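\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{leftmargin=*}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\Q{\mathbb{Q}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\CC{\mathbb{C}}
\newcommand\PP{\mathbb{P}}
\newcommand\ii{\mathrm{i}}
\newcommand\Nm{\operatorname{N}}

\title[A universal Positivstellensatz with even powers]{Waring's Problem for Positive Polynomials:\\ a Universal Positivstellensatz with Linearly Many Even Powers}
\author{Claude}
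\date{Autonomous unpublished manuscript}
\subjclass[2020]{14P10, 11E25, 11P05, 12D15}
\keywords{Positivstellensatz, Waring's problem, rational certificates, universal terms, higher levels, Pythagoras numbers}

\begin{document}

\begin{abstract}
The axiomatic Positivstellens\"atze of Kim, Gehret, Ma and Mare\v{c}ek give universal certificates of a fixed shape, allow even powers in place of squares, and apply over fields such as $\Q$, but they exclude polynomial rings. We prove a counterpart of their strict theorem for polynomials and for every exponent $2d$. Let $g$ be strictly positive on a set $\{f_1\geq0,\ldots,f_k\geq0\}\subseteq[-1,1]^n$. Then $g$ has a polynomial certificate in which each $f_i$, each of $n$ fixed polynomials describing the cube, and one positive scalar are multiplied by a single $2d$-th power, and in which the remainder is a sum of $Cn$ such powers. The witnesses arise by substituting the coefficients of the data into polynomials over $\Z[1/b]$, which are the same throughout any compact family of instances. The integers $C$ and $b$ depend on $d$ alone. Consequently, every strictly positive trigonometric polynomial in $n$ variables over $\Q$ is a sum of $O_d(n)$ $2d$-th powers of trigonometric polynomials over $\Q$, and this order is optimal. We also deduce that in every field of characteristic zero the $2d$-th level is at most linear in the ordinary level and the $2d$-th Pythagoras number at most quadratic in the ordinary one, and that the Pythagoras number of $\Q(x_1,\ldots,x_n)$ grows linearly in $n$.
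\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An identity $g=\sigma(t_0)+\sum_i\sigma(t_i)f_i$, in which $\sigma$ takes only nonnegative values, proves that $g\geq0$ on $F=\{f_1\geq0,\ldots,f_k\geq0\}$. Fischer \cite{Fischer} showed that for definable $C^r$-functions and $\sigma(t)=t^{2d}$ such an identity exists whenever $g>0$ on $F$. Kim, Gehret, Ma and Mare\v{c}ek \cite{KGMM} axiomatised his construction. In their version the witnesses $t_i$ are values of universal terms, the function $\sigma$ may be varied, and the scalars may form an ordered field such as $\Q$. Their algebras must however be closed under a gate that vanishes on a half-line. This rules out polynomial rings, a gap which heads their list of open questions.

We ask how much of this picture survives for polynomials. Polynomial certificates are provided by the theorems of Schm\"udgen and Putinar \cite{Schmudgen,Putinar} and by their variants for higher powers \cite{BW,Jacobi}. These differ from the certificates of \cite{KGMM} in two respects.
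\begin{enumerate}[label=(\roman*)]
\item Their shape is not fixed: the number of powers that the proofs produce grows with the data. To bound this number is Waring's problem for positive polynomials. Over $\Q$ it contains Waring's problem for rational numbers, and it is tied to the arithmetic of sums of powers in function fields.
\item They treat one instance at a time. A family of instances can be handled by regarding the coefficients as further variables, but one would then expect to pay for each coefficient with further powers.
\end{enumerate}
We show that both difficulties can be removed together. A bounded number of powers per variable suffices, for each even exponent and with rational arithmetic, and the coefficients cost nothing.

\subsection{Contributions and organization}
Section~\ref{sec:background} recalls earlier work and Section~\ref{sec:setting} fixes notation. In Section~\ref{sec:main} we state the universal Positivstellensatz (Theorem~\ref{thm:main}) and its consequences for Waring's problem in fields (Theorem~\ref{thm:fields}). Section~\ref{sec:examples} gives instances: polynomials over subrings of $\R$, polynomials over algebras of bounded functions with values in an arbitrary ordered field, tori, and compact varieties over $\Q$. Section~\ref{sec:bounds} treats certificates of lower bounds, and Section~\ref{sec:length} shows that linear growth is unavoidable on tori. The Positivstellensatz is proved in Section~\ref{sec:proofs}. The examples and Theorem~\ref{thm:fields} are deduced from it in Section~\ref{sec:verification}.

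\section{Background}\label{sec:background}

For a ring $A$ and an even integer $r\geq2$, the \emph{level} $s_r(A)$ is the least number of $r$-th powers with sum $-1$. The \emph{Pythagoras number} $p_r(A)$ is the least $N$ such that every sum of $r$-th powers is a sum of $N$ of them. Either may be infinite. A field is \emph{real} if $s_2=\infty$.

For squares, Cassels \cite{Cassels} proved that $p_2(K(x_1,\ldots,x_n))\geq n+1$ for every real field $K$, and Pfister \cite{Pfister} that $p_2(\R(x_1,\ldots,x_n))\leq2^n$. Over the rationals, Pourchet \cite{Pourchet} showed that $p_2(\Q[x])=5$. The bound $p_2(\Q(x_1,\ldots,x_n))\leq2^{n+1}$ for $n\geq2$ is due to Colliot-Th\'el\`ene and Jannsen \cite{CTJ,Jannsen}; it rests on Milnor's conjecture and on a cohomological Hasse principle.

For higher powers the basic tool is the identity with which Hilbert solved Waring's problem \cite{Hilbert,Ellison}: the form $(z_1^2+\cdots+z_m^2)^d$ is a sum of $2d$-th powers of rational linear forms. Joly \cite{Joly} showed that a field of finite level has finite higher levels, and Becker \cite{Becker} proved the analogous statement for Pythagoras numbers. The bounds obtained from Hilbert's identity are polynomials in $s_2$ or $p_2$ whose degree grows with $d$.

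Without denominators the picture changes. The ring $\R[x,y]$ has infinite Pythagoras number for squares \cite{CDLR} and for all even powers \cite{KV}; see \cite{Scheiderer} for the growth with the degree. Mah\'e \cite{Mahe} bounded the number of squares needed for strictly positive functions, exponentially in the dimension, when denominators without real zeros are allowed. Jacobi \cite{Jacobi} and Berr and W\"ormann \cite{BW} gave polynomial certificates with higher powers, and Powers \cite{Powers} gave polynomial certificates with rational coefficients. These three results do not bound the number of summands.

\section{The setting}\label{sec:setting}

\emph{Throughout, $d\geq1$ is fixed and $r:=2d$.} We put
\[
\sigma(t):=t^r,\qquad \beta(t):=\sigma(2)-\sigma(1+t^2),
\]
so that $\beta(t)\geq0$ if and only if $t\in[-1,1]$. For a commutative ring $A$, let $\Sigma_N(A)$ be the set of sums of $N$ elements $\sigma(s)$ with $s\in A$. Since $\sigma$ is multiplicative,
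\begin{equation}\label{eq:mult}
\sigma(t)\,\Sigma_N(A)\subseteq\Sigma_N(A)\qquad(t\in A).
\end{equation}
For a tuple $z$ we write $|z|^2:=\sum_iz_i^2$. We distinguish the \emph{variables} $x=(x_1,\ldots,x_n)$ from the \emph{parameters} $a=(a_1,\ldots,a_m)$.

\begin{definition}
A \emph{positive family} consists of polynomials $g,f_1,\ldots,f_k\in\Z[a,x]$ and a compact set $P\subseteq\R^m$ such that $g>0$ at every point of $P\times\R^n$ at which $f_1,\ldots,f_k\geq0$.
\end{definition}

\begin{example}[The main example]\label{ex:main}
Let $g,f_1,\ldots,f_k$ be the generic polynomials in $x$ of some degree, and let $a$ be the list of their coefficients. A point of $\R^m$ is then an instance of the problem of Section~\ref{sec:intro}. Any compact set $P$ of instances in which $g>0$ on $F$ gives a positive family. In particular, $P$ may be a single such instance.
\end{example}

\section{Main results}\label{sec:main}

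\begin{theorem}[Universal Positivstellensatz; cf.\ {\cite[Theorem~4.1]{KGMM}}]\label{thm:main}
There are positive integers $C$ and $b$, depending only on $d$, with the following property. For every positive family there are $c\in\Z[1/b][a]$ and
\[
t_0,\ldots,t_k,\ u_1,\ldots,u_n,\ s_1,\ldots,s_{Cn}\ \in\ \Z[1/b][a,x]
\]
such that $c>0$ on $P$, $t_0>0$ on $\R^{m+n}$, and
\begin{equation}\label{eq:cert}
g\ =\ \sigma(t_0)\,c+\sum_{i=1}^k\sigma(t_i)\,f_i+\sum_{j=1}^n\sigma(u_j)\,\beta(x_j)+\sum_{l=1}^{Cn}\sigma(s_l).
\end{equation}
\end{theorem}

\begin{theorem}[Waring's problem in fields]\label{thm:fields}
There is a constant $C'$, depending only on $d$, such that the following hold for every field $K$ of characteristic zero.
\begin{enumerate}
\item $s_2(K)\leq s_{2d}(K)\leq C'\,s_2(K)$.
\item $p_{2d}(K)\leq C'\,p_2(K)^2$.
\item Suppose that $K$ has transcendence degree at most $n$ over $\Q$ or over $\R$, where $n\geq1$. Then $p_2(K)\leq C'n$ and $p_{2d}(K)\leq C'n^2$. If moreover $K$ is not real, then every element of $K$ is a sum of at most $C'n$ $2d$-th powers.
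\end{enumerate}
\end{theorem}

The number of summands in \eqref{eq:cert} depends neither on the degrees of the data, nor on the minimum of $g$, nor on the number of parameters. The theorem remains true if $C$ is increased or $b$ is replaced by a multiple. We take $b$ even, and make two further such adjustments in Section~\ref{sec:verification}.

\begin{remark}[The form of the certificates]
Identity \eqref{eq:cert} is an identity of polynomials, and can be checked by comparing coefficients. For a given value of the parameters it proves that $g\geq0$ on $F\cap[-1,1]^n$, subject only to the sign of the single number $c$. A bounded set $F$ can be moved into the cube by rescaling. If $g$ is known to be positive only on $F\cap[-1,1]^n$, one lists the $\beta(x_j)$ among the $f_i$, and their multipliers become sums of two powers.
\end{remark}

\begin{remark}[Universality]
The terms of \cite{KGMM} depend only on $k$, but they involve auxiliary functions that are not polynomial. The terms in \eqref{eq:cert} use only the ring operations and the constant $1/b$, but they depend on the family, including the set $P$. We make no claim about their degrees.
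\end{remark}

\subsection{The idea of the proofs}
As in \cite{Fischer,KGMM}, the constraints are disposed of first, leaving a polynomial $G$ that is positive on $P$ times a large cube. We then eliminate one variable at a time, by identities
\[
G_j\ \in\ \sigma(t)\,G_{j-1}+\sigma(u)\,\beta(x_j)+\Sigma_C,
\]
where $G_{j-1}$ is again positive and does not involve $x_j$. It is essential that only one polynomial is left over and that its multiplier is a single power: by \eqref{eq:mult}, the costs of the steps then add rather than multiply.

Each step has three ingredients. A norm computation writes a positive polynomial in one variable as a sum of four squares with positive weights, without extending the field of coefficients. Applying this to a generic polynomial, we show that any small polynomial in $x_j$ is a coordinate of a polynomial point on an ellipsoid of fixed dimension. Finally, Hilbert's identity converts the equation of the ellipsoid into $r$-th powers, and at the same time merges all the weights into the one polynomial $G_{j-1}$. Hilbert's identity is thus applied only in a bounded number of variables, which is why the exponent of $n$ does not depend on $d$.

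\section{Examples}\label{sec:examples}

The following instances of Theorem~\ref{thm:main} are verified in Section~\ref{sec:verification}.

\subsection{Rational and fixed-radix coefficients}

\begin{corollary}\label{cor:subring}
Let $\Lambda$ be a subring of $\R$ containing $1/b$, let $n\geq1$, and let $g,f_1,\ldots,f_k\in\Lambda[x]$ satisfy $g>0$ on $F\subseteq\R^n$. Then \eqref{eq:cert} holds with witnesses in $\Lambda[x]$ and a positive $c\in\Lambda$. If $\Lambda$ is $\Z[1/b]$, $\Q$ or $\R$, then there are $t_i,u_j\in\Lambda[x]$ with
\[
g-\textstyle\sum_i\sigma(t_i)f_i-\sum_j\sigma(u_j)\beta(x_j)\ \in\ \Sigma_{2Cn}(\Lambda[x]).
\]
\end{corollary}

Thus data with terminating expansions in base $b$ have exact certificates of the same kind.

\subsection{Function algebras over ordered fields}
Let $R$ be an arbitrary ordered field and $X$ a set. Let $B\subseteq R^X$ be a ring of functions containing the constant $1/b$, and suppose that each element of $B$ is bounded in absolute value by an integer. No closure under auxiliary functions or under inversion is assumed.

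\begin{corollary}\label{cor:function}
Let $g,f_1,\ldots,f_k\in B[x]$. Suppose that there is a rational $\varepsilon>0$ such that $g\geq\varepsilon$ at every point of $X\times\Q^n$ at which $f_1,\ldots,f_k\geq-\varepsilon$. Then \eqref{eq:cert} holds with witnesses in $B[x]$ and with some $c\in B$ that is bounded below by a positive rational number.
\end{corollary}

\subsection{Tori and compact varieties}
An element of a $\Lambda$-algebra $A$ is called \emph{positive} if its image under every $\Lambda$-algebra homomorphism $A\to\R$ is strictly positive.

\begin{corollary}\label{cor:torus}
Let $\Lambda$ be $\Z[1/b]$, $\Q$ or $\R$, and let $A$ be a commutative $\Lambda$-algebra generated by elements $x_1,y_1,\ldots,x_n,y_n$ with $x_j^2+y_j^2=1$, where $n\geq1$. Then every positive element of $A$ lies in $\Sigma_{6Cn}(A)$.
\end{corollary}

In particular this applies to the trigonometric polynomials in $n$ variables with coefficients in $\Lambda$.

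\begin{corollary}\label{cor:compact}
Let $A=\Q[x]/I$, where the real zero set of $I$ is compact. There is $N$, depending only on $A$ and $d$, such that every positive element of $A$ lies in $\Sigma_N(A)$.
\end{corollary}

\section{Certificates of lower bounds}\label{sec:bounds}

\begin{corollary}
Let $g,f_1,\ldots,f_k\in\Q[x]$, with $n\geq1$ and $\varnothing\neq F\subseteq[-1,1]^n$, and let $\gamma\in\Q$. Then $\gamma<\min_Fg$ if and only if there are a rational $\eta>0$ and $t_i,u_j,s_l\in\Q[x]$ with
\[
g-(\gamma+\eta)=\sum_{i=1}^k\sigma(t_i)f_i+\sum_{j=1}^n\sigma(u_j)\beta(x_j)+\sum_{l=1}^{2Cn}\sigma(s_l).
\]
\end{corollary}

\begin{proof}
The right-hand side is nonnegative on $F$, so the condition is sufficient. Conversely, choose $\eta$ with $\gamma+\eta<\min_Fg$ and apply Corollary~\ref{cor:subring}.
\end{proof}

\section{The length of the certificates}\label{sec:length}

The bound of Corollary~\ref{cor:torus} has the right order in $n$, for every $d$ and even with real coefficients. The argument is that of Dai, Lam and Peng \cite{DLP}.

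\begin{proposition}
Let $A=\R[x_1,y_1,\ldots,x_n,y_n]/(x_j^2+y_j^2-1:1\leq j\leq n)$ and $g=1+|y|^2$. If $g\in\Sigma_N(A)$, then $N\geq n$.
\end{proposition}

\begin{proof}
Let $g=\sum_{l\leq N}\sigma(s_l)$. For $v$ in the unit sphere $S^{n-1}$, let $\zeta(v)$ be the complex point with $x_j=(1+4v_j^2)^{1/2}$ and $y_j=2\ii v_j$. Then $g(\zeta(v))=-3$, and $\zeta(-v)$ is the complex conjugate of $\zeta(v)$. Hence $v\mapsto(\operatorname{Im}s_l(\zeta(v)))_l$ is an odd continuous map $S^{n-1}\to\R^N$. If $N<n$, it has a zero by the Borsuk--Ulam theorem. Then $-3$ is a sum of even powers of real numbers, which is absurd.
\end{proof}

Likewise, Cassels' bound and Theorem~\ref{thm:fields} give $n+1\leq p_2(\Q(x_1,\ldots,x_n))\leq C'n$.

\section{Proof of the Positivstellensatz}\label{sec:proofs}

\emph{Until the end of the proof of Proposition~\ref{prop:elim}, $x$ denotes a single variable.}

\subsection{Four weighted squares}

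The first half of the next proof is an explicit form of the projection formula for the corestriction of a quaternion algebra. The second half is the classical descent in a Euclidean ring of quaternions.

\begin{lemma}\label{lem:four}
Let $K$ be a subfield of $\R$, and let $f\in K[x]$ be monic, nonconstant and separable, without real roots. Then there are a positive $c\in K$ and $w_1,\ldots,w_4\in K[x]$ with $f=w_1^2+w_2^2+c\,(w_3^2+w_4^2)$.
\end{lemma}

\begin{proof}
Let $\Omega\subseteq\CC$ be the set of roots of $f$. For $\varphi\in\Q[x]$ of degree less than $|\Omega|$ and $\varepsilon\in\{\pm1\}^\Omega$, put $\theta_\varepsilon:=\sum_{\omega}\varepsilon_\omega\varphi(\omega)$. If $\varepsilon\neq\varepsilon'$, then $\theta_\varepsilon-\theta_{\varepsilon'}$ is a nonzero linear form in the coefficients of $\varphi$, by Vandermonde's determinant. We may therefore fix $\varphi$ so that the $\theta_\varepsilon$ are distinct. Put
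\[
\chi(T):=\prod_\varepsilon(T-\ii\theta_\varepsilon)=\prod_{\{\varepsilon,-\varepsilon\}}(T^2+\theta_\varepsilon^2).
\]
The last product is symmetric in the roots, so $\chi\in K[T]$. As no root is real, there is $\varepsilon$ with $\varepsilon_{\bar\omega}=-\varepsilon_\omega$ for all $\omega$, and then $\ii\theta_\varepsilon$ is real. Thus $\chi$ has a simple real root, and $\chi(y)<0$ for some $y\in\Q$. Put $c:=-\chi(y)>0$.

Let $\pi$ be a monic irreducible factor of $f$, and $\omega$ a root of $\pi$. The polynomial $U(S):=\prod_{\varepsilon:\,\varepsilon_\omega=1}(y-S\theta_\varepsilon)$ is symmetric in the roots other than $\omega$, so it lies in $K(\omega)[S]$. Its remainder modulo $S^2+1$ has the form $v_1(\omega)+v_2(\omega)S$ with $v_1,v_2\in K[x]$. Since $\theta_{-\varepsilon}=-\theta_\varepsilon$,
\[
-c=\chi(y)=U(\ii)\,U(-\ii)=v_1(\omega)^2+v_2(\omega)^2 .
\]
Hence $\pi$ divides $v_1^2+v_2^2+c$.

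Let $H$ be the quaternion algebra over $K$ with generators $I,J$ satisfying $I^2=-1$, $J^2=-c$ and $IJ=-JI$. Its norm $\Nm(w_1+w_2I+w_3J+w_4IJ)=w_1^2+w_2^2+c(w_3^2+w_4^2)$ is multiplicative and positive definite. So $H$ is a division algebra, and every left ideal of $H[x]$ is principal. Put $v:=v_1+v_2I+J$, and let $w$ be the monic generator of $H[x]\pi+H[x]v$. Then $\Nm(w)$ is monic and divides $\Nm(\pi)=\pi^2$. Every element of the ideal has norm divisible by $\pi$, because $\pi\mid\Nm(v)$; thus $\Nm(w)\neq1$. If $\Nm(w)=\pi^2$, then $\deg w=\deg\pi$, so that $w=\pi$ and $\pi$ divides $v$. This is impossible, as the coefficient of $J$ in $v$ is $1$. Therefore $\pi=\Nm(w)$. Multiplying over the factors $\pi$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $D\geq1$, and put $p_a:=a_0+a_1x+\cdots+a_{D-1}x^{D-1}$, where the $a_j$ are indeterminates. There are $q,c\in\Z[a]$, $w_1,\ldots,w_4\in\Z[a,x]$ and $\alpha\in\Z[1/2]^D$ such that $q(\alpha)^2>1$, $c(\alpha)>0$ and
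\begin{equation}\label{eq:generic}
q^2\,(1+x^{2D}-p_a^2)=w_1^2+w_2^2+c\,(w_3^2+w_4^2).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\alpha'\in\R^D$ with algebraically independent coordinates, so small that the monic polynomial $1+x^{2D}-p_{\alpha'}^2$ is separable and has no real roots. Apply Lemma~\ref{lem:four} over $\Q(\alpha')\cong\Q(a)$. After multiplying $c$ by a square and adjusting $w_3,w_4$, we may assume that $c\in\Z[a]$. Clearing the denominators of the $w_i$ gives \eqref{eq:generic}, with $q(\alpha')\neq0$ and $c(\alpha')>0$. Multiplying $q$ and the $w_i$ by a large integer, we obtain $q(\alpha')^2>1$. Any $\alpha\in\Z[1/2]^D$ close enough to $\alpha'$ will do.
\end{proof}

\subsection{Weighted squares with parameters}

In this subsection $b$ is any positive even integer, $B=\Z[1/b][y]$ is a polynomial ring in a finite tuple $y$ of variables, and $Y$ is a compact set of real values of $y$. By the theorem of Weierstrass, $B$ is uniformly dense in the continuous functions on $Y$. A \emph{weight} is an element of $B$ that is positive on $Y$. A \emph{weighted square} is a product $cz^2$ of a weight $c$ and the square of some $z\in B[x]$.

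The next proof subtracts a margin, approximates and absorbs the error, as is customary in the computation of rational certificates \cite{MSS}. Lemma~\ref{lem:generic} allows us to absorb the error at a cost independent of the degree.

\begin{lemma}\label{lem:weighted}
If $h\in B[x]$ is positive on $Y\times[-1,1]$, then $h=S+(1-x^2)S'$, where $S$ is a sum of $17$ weighted squares and $S'$ is a sum of $5$.
\end{lemma}

\begin{proof}
Choose $E\geq1$ with $\deg_xh\leq2E$, and a power of two $D>2E$. Take $q,c,w_i,\alpha$ from Lemma~\ref{lem:generic}. Fix an integer $M>q(\alpha)^2$ and a neighbourhood $O$ of $\alpha$ in $\R^D$ on which $1<q^2<M$ and $c>0$. Put $\Gamma:=2M+1$.

Let $\pi\in B[x]$ have degree less than $D$, and suppose that its vector of coefficients lies in $O$ at every point of $Y$. Substitute this vector for $a$. Then $c$, $q^2-1$ and $M-q^2$ become weights, and
\begin{align*}
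\Gamma\pm2\pi\ =\ {}&(1\pm\pi)^2+(q^2-1)\pi^2+(M-q^2)(1+x^{2D})\\
&+q^2(1+x^{2D}-\pi^2)+M(1-x^{2D}).
\end{align*}
By \eqref{eq:generic}, the first four terms on the right form a sum of $8$ weighted squares. Moreover $1-x^{2D}=(1-x^2)(1+x^2)(1+x^4)\cdots(1+x^D)$ is the product of $1-x^2$ and a sum of two squares in $\Z[x]$. Now let $p\in B[x]$ have degree less than $D$ and coefficients sufficiently small on $Y$. We apply the identity with $\pi=p_\alpha+p$ and the sign $+$, and with $\pi=p_\alpha$ and the sign $-$, and take the mean. This gives
\begin{equation}\label{eq:absorb}
\Gamma+p=S_0+(1-x^2)S_0',
\end{equation}
where $S_0$ and $S_0'$ are sums of $16$ and $4$ weighted squares, respectively.

Let $\eta$ be a power of $1/2$ with $h-\eta\Gamma>0$ on $Y\times[-1,1]$. By the Fej\'er--Riesz theorem \cite[\S1.2]{Szego}, for each $y\in Y$ we have $h(y,\cos\theta)-\eta\Gamma=|\psi_y(e^{\ii\theta})|^2$ for a unique real polynomial $\psi_y$ of degree at most $2E$ that is positive at $0$ and has no zeros in the closed unit disc. Its coefficients are continuous in $y$, since $\log\psi_y$ is recovered from its real part on the circle by the Schwarz integral formula. Write
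\[
e^{-\ii E\theta}\psi_y(e^{\ii\theta})=H_1(\cos\theta)+\ii\sin\theta\,H_2(\cos\theta).
\]
Then $h-\eta\Gamma=H_1^2+(1-x^2)H_2^2$, where $H_1$ and $H_2$ have degrees at most $E$ and $E-1$ in $x$ and coefficients continuous on $Y$. Approximate these coefficients by elements of $B$, obtaining $h_1,h_2\in B[x]$, and put
\[
p:=\eta^{-1}\bigl(h-\eta\Gamma-h_1^2-(1-x^2)h_2^2\bigr)\in B[x].
\]
Then $\deg_xp\leq2E<D$, and the coefficients of $p$ can be made as small on $Y$ as we please. So \eqref{eq:absorb} applies, and $h=(h_1^2+\eta S_0)+(1-x^2)(h_2^2+\eta S_0')$.
\end{proof}

\subsection{From squares to higher powers}

We need Hilbert's identity for several tuples of variables, in a form that is stable under perturbation. The proof is the usual one \cite{Ellison}.

\begin{lemma}\label{lem:hilbert}
Let $z^{(1)},\ldots,z^{(\nu)}$ be disjoint tuples of variables, and let $V$ be the space of real polynomials that are homogeneous of degree $2r$ in each tuple. Every positive multiple $\Phi$ of $\prod_j|z^{(j)}|^{2r}$ has a neighbourhood in $V$ in which each polynomial over $\Q$ is a sum of $2r$-th powers of polynomials over $\Q$.
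\end{lemma}

\begin{proof}
The space $V$ is spanned by the powers $(\ell_1\cdots\ell_\nu)^{2r}$, where $\ell_j$ is a real linear form in $z^{(j)}$. By rotation invariance, their mean over all unit vectors $\ell_1,\ldots,\ell_\nu$ is a positive multiple of $\Phi$. Let $\mathcal C$ be the convex cone generated by those powers in which all $\ell_j$ are rational. If $\Phi$ were not interior to $\mathcal C$, some nonzero linear functional would be nonnegative on $\mathcal C$ and nonpositive at $\Phi$. By continuity it would be nonnegative on all the powers. Having nonpositive mean, it would vanish on all of them, a contradiction.

By Carath\'eodory's theorem, a polynomial over $\Q$ in $\mathcal C$ is a nonnegative combination of linearly independent generators, and the coefficients are then rational. Finally, every nonnegative rational number is a sum of $2r$-th powers of rational numbers.
\end{proof}

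Take variables $z=(z_0,\ldots,z_{45})$, $e=(e_2,\ldots,e_{45})$ and $x$. For $\vartheta\in\Q$ put
\begin{align*}
Q_\vartheta&:=z_0^2+z_1^2+\sum_{i=2}^{35}(1+\vartheta e_i)z_i^2+(1-\vartheta^2x^2)\sum_{i=36}^{45}(1+\vartheta e_i)z_i^2,\\
\Phi_\vartheta&:=\sigma(Q_\vartheta/2)+\vartheta z_0^{2r-1}z_1+\sigma(|z|^2/8)\,\bigl(\sigma(1+|e|^2)\,\sigma(1+x^2)-\sigma(4)\bigr).
\end{align*}

\begin{lemma}\label{lem:Phi}
There are a power $\vartheta$ of $1/2$, a positive even integer $b$ and an integer $C\geq2$, depending only on $d$, such that $\Phi_\vartheta\in\Sigma_{C-1}(\Z[1/b][z,e,x])$.
\end{lemma}

\begin{proof}
The polynomial $\Phi_\vartheta$ is homogeneous of degree $2r$ in $z$, and has degree at most $2r$ in $e$ and at most $2r$ in $x$. Since $Q_0=|z|^2$, we have
\[
\Phi_0=8^{-r}\,|z|^{2r}\,(1+|e|^2)^r\,(1+x^2)^r .
\]
Homogenise separately in $e$ and in $x$, and apply Lemma~\ref{lem:hilbert}. It shows that $\Phi_\vartheta$ is a sum of $r$-th powers in $\Q[z,e,x]$ for every sufficiently small rational $\vartheta$. Fix such a power $\vartheta$ of $1/2$ and such a representation. Let $C-1$ be its length and $b$ an even common denominator of its coefficients.
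\end{proof}

\subsection{Elimination of the variables}

\emph{Fix $\vartheta$, $b$ and $C$ as in Lemma~\ref{lem:Phi}, and put $L:=1/\vartheta$.} Let $B$ and $Y$ be as before.

\begin{proposition}\label{prop:elim}
Let $G\in B[x]$ be positive on $Y\times[-L,L]$. Then there are a weight $\kappa\in B$ and $t,u\in B[x]$, with $t$ positive at all real points, such that
\[
G\ \in\ \sigma(t)\,\kappa+\sigma(u)\,\beta(x)+\Sigma_C(B[x]).
\]
\end{proposition}

\begin{proof}
Let $\lambda$ be a power of $1/2$ with $\sigma(\lambda)<G$ on $Y\times[-L,L]$. Approximating $(G-\sigma(\lambda))^{1/r}$ on this set by some $h\in B[x]$, we obtain
\begin{equation}\label{eq:Gp}
G=\sigma(h)+\sigma(\lambda)(1+p),\qquad p\in B[x],\quad |p|<\vartheta\ \text{ on }Y\times[-L,L].
\end{equation}
Put $z_0:=1$ and $z_1:=p/\vartheta$. Lemma~\ref{lem:weighted}, applied in the variable $\vartheta x$, gives $1-z_1^2=S+(1-\vartheta^2x^2)S'$, where $S$ and $S'$ are sums of $17$ and $5$ weighted squares.

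We next make the weights close to $1$. Given a weight $c$, let $\mu$ be a power of $1/2$ with $\mu^2<c$ on $Y$, and let $\tau\in B$ approximate $(c-\mu^2)^{1/2}$ on $Y$. Then $c=\tau^2+\mu^2(1+\vartheta e')$, where $e'\in B$ is as small on $Y$ as we please. Thus a weighted square $cw^2$ equals $(\tau w)^2+(1+\vartheta e')(\mu w)^2$. Doing this for all $22$ weighted squares, we find $z_2,\ldots,z_{45}\in B[x]$ and $e_2,\ldots,e_{45}\in B$ with
\[
Q_\vartheta(z,e,x)=2,\qquad |e|^2<1\ \text{ on }Y .
\]
Put $\kappa:=\sigma(2)-\sigma(1+|e|^2)$, which is a weight, and $v:=|z|^2/8$, which is at least $1/8$ at all real points. We have
\[
\sigma(4)-\sigma(1+|e|^2)\,\sigma(1+x^2)=\sigma(1+x^2)\,\kappa+\sigma(2)\,\beta(x).
\]
Since $\sigma(Q_\vartheta/2)=1$ and $\vartheta z_0^{2r-1}z_1=p$, the definition of $\Phi_\vartheta$ now reads
\[
1+p=\Phi_\vartheta(z,e,x)+\sigma\bigl(v(1+x^2)\bigr)\,\kappa+\sigma(2v)\,\beta(x).
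\]
Here $\Phi_\vartheta(z,e,x)\in\Sigma_{C-1}(B[x])$ by Lemma~\ref{lem:Phi}. Substituting into \eqref{eq:Gp} gives the claim, with $t:=\lambda v(1+x^2)$ and $u:=2\lambda v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $Y_j:=P\times[-L,L]^j$ for $0\leq j\leq n$, and let $\xi(t):=\max(t,0)$. As in \cite{Fischer,KGMM}, consider the function $h:=\sum_i\sigma(\xi(-f_i))f_i$. It is nonpositive, and it is negative at every point of $Y_n$ at which $g\leq0$. By compactness, $g-\sigma(M)h>0$ on $Y_n$ for large $M$. Let $t_i\in\Z[1/b][a,x]$ approximate $M\xi(-f_i)$ so closely that
\[
G_n:=g-\textstyle\sum_{i=1}^k\sigma(t_i)f_i>0\quad\text{on }Y_n .
\]
For $j=n,\ldots,1$ in turn, apply Proposition~\ref{prop:elim} to $G_j$, with $B=\Z[1/b][a,x_1,\ldots,x_{j-1}]$ and $Y=Y_{j-1}$. This gives $G_{j-1}\in B$, positive on $Y_{j-1}$, with
\[
G_j\in\sigma(t_j')\,G_{j-1}+\sigma(u_j')\,\beta(x_j)+\Sigma_C(B[x_j]).
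\]
Substitute these relations into one another and use \eqref{eq:mult}. The result is \eqref{eq:cert}, with $c:=G_0$, $t_0:=t_1'\cdots t_n'$ and $u_j:=u_j'\,t_{j+1}'\cdots t_n'$.
\end{proof}

\section{Verification of the examples and of the bounds for fields}\label{sec:verification}

We first adjust the constants. By Hilbert's solution of Waring's problem \cite{Hilbert}, we may increase $C$ so that every natural number lies in $\Sigma_C(\Z)$. Next, by Lemma~\ref{lem:hilbert}, for each tuple $z$ of variables the form
\begin{equation}\label{eq:sphere}
\sigma(2|z|^2)-\sigma(|z|^2+\varepsilon^2z_1^2)
\end{equation}
is a sum of $r$-th powers over $\Q$ whenever $\varepsilon\in\Q$ is small enough. Modulo $|z|^2-1$ it equals $\beta(\varepsilon z_1)$. For $z=(z_1,z_2)$ fix such an $\varepsilon=\varepsilon_0$ that is a power of $1/2$, and enlarge $b$ and $C$ so that \eqref{eq:sphere} lies in $\Sigma_C(\Z[1/b][z_1,z_2])$. The constants still depend only on $d$.

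\subsection{The examples}

\begin{proof}[Proof of Corollary~\ref{cor:subring}]
Apply Theorem~\ref{thm:main} to Example~\ref{ex:main}, with $P$ consisting of the coefficient vector of the data, and substitute this vector for $a$. If $\Lambda$ is $\Z[1/b]$ or $\Q$, then $c=N\sigma(1/N')$ for positive integers $N,N'$ with $1/N'\in\Lambda$. If $\Lambda=\R$, then $c$ is an $r$-th power. In all three cases $\sigma(t_0)c\in\Sigma_C(\Lambda[x])$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:function}]
Taking standard parts is an order-preserving homomorphism to $\R$ from the ring of elements of $R$ that are bounded by an integer. Let $P\subseteq\R^m$ be the closure of the set of standard parts of the coefficient vectors of the data at the points of $X$. It is compact. Take the generic polynomials of Example~\ref{ex:main}, and consider a point of $P\times\R^n$ at which all $f_i\geq0$. It is a limit of points that come from points of $X\times\Q^n$ at which all $f_i\geq-\varepsilon$. Hence $g\geq\varepsilon$ there, and we have a positive family. Substitute the coefficients of the data for $a$ in \eqref{eq:cert}. The values of the resulting $c\in B$ have standard parts at least $\min_Pc>0$.
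\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:torus} and~\ref{cor:compact}]
Let $\Lambda$ be $\Z[1/b]$, $\Q$ or $\R$. Suppose that $A$ is generated over $\Lambda$ by $\zeta_1,\ldots,\zeta_\nu$, where $\nu\geq1$ and each $\beta(\zeta_j)$ lies in $\Sigma_\ell(A)$. The ideal of relations among the $\zeta_j$ is finitely generated; let $-f_1$ be the sum of the squares of a finite set of generators. The points of $\{f_1\geq0\}$ are the $\Lambda$-algebra homomorphisms $A\to\R$, and $f_1$ vanishes in $A$. By Corollary~\ref{cor:subring}, every positive element of $A$ therefore lies in $\Sigma_{(2C+\ell)\nu}(A)$.

For Corollary~\ref{cor:torus}, use the $2n$ generators $\varepsilon_0x_j$ and $\varepsilon_0y_j$, with $\ell=C$.

For Corollary~\ref{cor:compact}, we use Schm\"udgen's theorem over $\Q$ \cite{Powers}, by which every positive element of $A$ is a sum of squares in $A$. This applies to $1-|x|^2/M^2$ for a large integer $M$. Thus $A$ is generated by a tuple $z$ with $|z|^2=1$. By \eqref{eq:sphere}, the generators $\varepsilon z_j$ satisfy the hypothesis above, for small rational $\varepsilon>0$ and some $\ell$.
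\end{proof}

\subsection{Fields}

To apply Corollary~\ref{cor:torus} in a field, we map a variety to a torus of small dimension in such a way that no spurious real points appear.

\begin{lemma}\label{lem:field}
Let $\Lambda$ be $\Q$ or $\R$, let $K\supseteq\Lambda$ be a field, and let $n\geq1$. Let $\xi=(\xi_0,\ldots,\xi_M)\in K^{M+1}$ be nonzero, with $\xi_0^2=\xi_1^2+\cdots+\xi_M^2$, and suppose that $\Lambda(\xi)$ has transcendence degree at most $n$ over $\Lambda$.
\begin{enumerate}
\item If $\xi_0=0$, then $-1\in\Sigma_{24Cn}(K)$.
\item If $\xi_0=1$ and $K$ is real, then $\mu+\nu\xi_1\in\Sigma_{24Cn}(K)$ for all rational $\mu>\nu>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z\subseteq\PP^M(\CC)$ be the zero set of the forms over $\Lambda$ that vanish at $\xi$, and let $W:=Z\setminus\PP^M(\R)$. Then $W$ is semialgebraic, of real dimension at most $2n$. For fixed $z\in W$, the condition
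\begin{equation}\label{eq:real}
\operatorname{Im}\bigl(\ell(z)\,\overline{\ell'(z)}\bigr)=0
\end{equation}
is a nontrivial polynomial equation in the pair $(\ell,\ell')$ of real linear forms. Consider sequences $(\ell_j,\ell_j')_{1\leq j\leq2n+1}$ of such pairs. Those in which every pair satisfies \eqref{eq:real} at a given $z\in W$ have codimension at least $2n+1$. Hence those for which this happens at some $z\in W$ lie in a proper algebraic subset. Also, $\ell(\xi)^2+\ell'(\xi)^2$ is a nonzero polynomial in $(\ell,\ell')$, since $\xi\neq0$. We may therefore choose the $\ell_j,\ell_j'$ rational, with $\ell_j(\xi)^2+\ell_j'(\xi)^2\neq0$ for all $j$, so that each $z\in W$ violates \eqref{eq:real} for some $j$. In case (2) we add the pair of coordinate forms given by $\ell_0(z)=z_1$ and $\ell_0'(z)=z_0$.

Let $X_j,Y_j\in K$ be the values at $\xi$ of $(\ell_j'^2-\ell_j^2)/(\ell_j'^2+\ell_j^2)$ and $2\ell_j\ell_j'/(\ell_j'^2+\ell_j^2)$. Then $X_j^2+Y_j^2=1$, and at every multiple of $\xi$ we have
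\begin{equation}\label{eq:circle}
(1+X_j)(\ell_j^2+\ell_j'^2)=2\ell_j'^2,\qquad (1+X_j)\,\ell_j=Y_j\,\ell_j' .
\end{equation}
Let $A\subseteq K$ be the $\Lambda$-algebra generated by these at most $2n+2$ pairs $X_j,Y_j$. By Corollary~\ref{cor:torus}, its positive elements lie in $\Sigma_{24Cn}(K)$.

Let $\psi:A\to\R$ be a $\Lambda$-algebra homomorphism. It extends to a homomorphism $\psi:\mathcal O\to\CC$ on a valuation ring $\mathcal O$ of $K$ \cite[Theorem~5.21]{AM}. Divide $\xi$ by one of its coordinates so that all coordinates lie in $\mathcal O$, and apply $\psi$. We obtain a vector $z\in\CC^{M+1}$, with one coordinate equal to $1$, that represents a point of $Z$. By \eqref{eq:circle}, if $\ell_j'(z)\neq0$, then $\psi(1+X_j)\neq0$ and
\begin{equation}\label{eq:ratio}
\ell_j(z)/\ell_j'(z)=\psi(Y_j)/\psi(1+X_j)\in\R .
\end{equation}
So \eqref{eq:real} holds for every $j$, and $z$ is real. As $z_0^2=z_1^2+\cdots+z_M^2$, it follows that $z_0\neq0$.

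In case (1) this is a contradiction. There is then no such $\psi$, and $-1$ is a positive element of $A$. In case (2) we have $1+X_0\neq0$ and $\xi_1=Y_0/(1+X_0)$, so that $g:=\sigma(1+X_0)(\mu+\nu\xi_1)$ lies in $A$. By \eqref{eq:ratio} with $j=0$, we get $\psi(g)=\sigma(\psi(1+X_0))(\mu+\nu z_1/z_0)>0$, since $|z_1|\leq|z_0|$. Thus $g$ is positive, and we divide its representation by $\sigma(1+X_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fields}]
(1) The first inequality is clear. If $s:=s_2(K)$ is finite, write $-1=w_1^2+\cdots+w_s^2$. Lemma~\ref{lem:field}(1), with $\Lambda=\Q$ and $\xi=(0,1,w_1,\ldots,w_s)$, gives $s_r(K)\leq24Cs$.

(2) The $(r-1)$-th finite difference of $t^r$ is a polynomial of degree one in $t$. So every element of $K$ is a sum of $2^{r-1}$ elements $\pm\sigma(w)$, and
\begin{equation}\label{eq:nonreal}
K=\Sigma_{2^{r-1}s_r(K)}(K)\qquad\text{if $K$ is not real.}
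\end{equation}
In that case $s_2(K)\leq p_2(K)$, and the claim follows from (1).

Now let $K$ be real, with $p:=p_2(K)$ finite. We use Becker's reduction to bounded elements \cite{Becker}. Let $f=\sum_{i\leq M}\sigma(v_i)\neq0$, write $\sum_{i\leq M}v_i^2=\sum_{i\leq p}w_i^2$, and put $u:=f/\sum_{i\leq p}\sigma(w_i)$. By the power mean inequality, $M^{1-d}\leq u\leq p^{d-1}$ in every ordering of $K$. Hence $u=\mu+\nu\xi_1$, where $\mu>\nu>0$ are rational and $1-\xi_1^2\geq0$ in every ordering. By Artin's theorem $1-\xi_1^2$ is a sum of squares, so it equals $\xi_2^2+\cdots+\xi_{p+1}^2$ for some $\xi_i\in K$. The field $\Q(\xi_1,\ldots,\xi_{p+1})$ has transcendence degree at most $p$. Lemma~\ref{lem:field}(2) gives $u\in\Sigma_{24Cp}(K)$, and therefore $f\in\Sigma_{24Cp^2}(K)$.

(3) If $K$ is not real, apply Lemma~\ref{lem:field}(1) to any representation of $-1$ as a sum of squares. This gives $s_r(K)\leq24Cn$, and all the assertions follow from \eqref{eq:nonreal}. If $K$ is real and $f\neq0$ is a sum of squares, then $K(\sqrt{-f})$ is a quadratic extension that is not real. So $-1=\sum_{i\leq s}(v_i+w_i\sqrt{-f})^2$ with $v_i,w_i\in K$ and $s\leq24Cn$. It follows that $f\sum_iw_i^2=1+\sum_iv_i^2\neq0$. By a theorem of Pfister, the nonzero sums of $2^l$ squares in a field form a multiplicative group (see \cite{Lam}). Taking $s<2^l\leq2s$, we conclude that $p_2(K)\leq48Cn$. The bound on $p_r(K)$ now follows from (2).
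\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Three features of the strict Positivstellensatz of \cite{Fischer,KGMM} extend to polynomial rings: arbitrary even powers, scalars without square roots, and witnesses given by terms in the data. The price is a restriction to compact families, $n$ bounding constraints, and $O_d(n)$ powers in place of one. Our argument leaves several matters unsettled. We have not tried to optimise $C$ or $b$. The construction is not efficient, since the polynomial $\chi$ of Lemma~\ref{lem:four} has exponential degree and is used once for each variable, and we do not know whether linear length is compatible with moderate degrees. We do not know whether the $n$ polynomials $\beta(x_j)$ can be replaced by a single bounding constraint while keeping the length linear for every $d$. Nor do we know whether the square in Theorem~\ref{thm:fields}(2) is necessary.

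\end{document}
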